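# The Exact Inertia Margin of Sampled Time-Delayed Control Utilizing a Finite Window of Position Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delayed control of Euler-Lagrange systems is customarily designed under a condition that keeps the nominal inertia below twice the true one. Roy and Kar proposed to feed this controller with accelerations computed from a window of past positions. This paper asks how large a range of inertia overestimates such a window can tolerate. The question is answered exactly for a zero-order hold, noise-free fast sampling, and linear differentiators with scalar weights that are exact on quadratics. With $m+1$ samples, the supremal factor is $2m(1-\sin\frac{\pi}{2m})/(1+\sin\frac{\pi}{2m})$ for odd $m$, and an explicit one-variable minimum for even $m$. Below this factor, a suitable differentiator gives semiglobal practical tracking for all smooth plants in the range. Above it, every differentiator fails on some plant in the range. Five samples already raise the factor from 2 to 5. Exactness of degree $\Lambda$ and a computation delay of $d$ samples leave, as $m\to\infty$, a factor of order $m/(\Lambda^2(d+1)^2)$. In contrast, the factor of the algebraic differentiators is $O(1/m)$.

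## I. Introduction

### A. Background and Motivation

Time-Delayed Control (TDC) [1], [2] cancels the unknown dynamics of a mechanical system by means of the previous torque and the previous acceleration. The only model it needs is a nominal inertia $\hat M$. A large $\hat M$ improves accuracy, but stability is usually secured through

$$\|I-M^{-1}\hat M\|<1, \tag{1}$$

where $M$ is the true inertia. This forces $\hat M<2M$. Condition (1) remains standard in recent adaptive designs [3]. Related upper limits on the nominal inertia are known for digital disturbance observers [4].

Acceleration is rarely measured. Roy and Kar [5] (see also [6]) therefore introduced Filtered TDC (F-TDC). It obtains the derivatives from positions through the algebraic differentiator of [7], which has a window length $\varsigma$ and a polynomial degree $\Lambda$. Their analysis assumes that the lumped uncertainty is bounded. That uncertainty contains the term $(M-\hat M)\ddot q$, so the effect of the window on the admissible $\hat M$ is left undetermined.

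One expects a longer window to add lag and reduce the admissible inertia. This is true of algebraic differentiators. For the best weights on the same window, the opposite turns out to hold.

### B. Problem Definitions and Contributions

Three problems are treated. Throughout, the torque is held between samples, $\hat M$ is constant, measurements are noise-free, and one linear differentiator is applied to every coordinate.

- ***Problem 1:*** *What replaces (1) when the acceleration is computed from a window of positions?*

  Each differentiator is assigned a number, its inertia margin. For smooth plants and fast sampling, overestimates below the margin give semiglobal practical tracking (Theorem 1). For algebraic differentiators of fixed degree on $m+1$ samples, the margin is $O(1/m)$ (Theorem 2).

- ***Problem 2:*** *What is the largest margin that $m+1$ samples can provide?*

  This is the main result. The supremum is found exactly for every $m$, together with differentiators that approach it (Theorem 3). It equals $2m-2\pi+o(1)$.

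- ***Problem 3:*** *Does the improvement survive a higher degree $\Lambda$ and a computation delay of $d$ samples?*

  For fixed $\Lambda$ and $d$, the best margin still grows linearly in $m$. The slope is found exactly for $\Lambda=2,3$, and up to absolute constants for all $\Lambda$ (Theorem 4).

### C. Organization

Section II defines the margin, evaluates the existing differentiators, discusses related extremal problems, and solves the optimization. Section III concludes. The Appendix proves Theorem 4.

### D. Notations

The sampling interval is $h$, $t_k=kh$, and $q_k=q(t_k)$. The letter $w$ denotes both the backward shift and a complex variable, and $\mathbb D=\{|w|<1\}$. A polynomial is *stable* if it has no zero in $|w|\le1$. Inequalities between symmetric matrices refer to definiteness. For a scalar kernel $f$, its Laplace transform is $\hat f$.

## II. Controller Design

### A. Filtered Time-Delayed Control: Revisited

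Consider the Euler-Lagrange system

$$M(q)\ddot q+N(q,\dot q,t)=\tau,\qquad q\in\mathbb R^n, \tag{2}$$

with desired trajectory $q^d$ and error $e=q-q^d$.

Fix a window $\varsigma=mh$ with $m\ge2$. Let $\mathcal F_m$ be the set of real polynomials $F$ with $\deg F\le m-2$ and $F(1)=1$. The linear formulas in $q_k,\dots,q_{k-m}$ with scalar weights that return the second derivative of every quadratic are exactly

$$D_F=h^{-2}(1-w)^2F(w),\qquad F\in\mathcal F_m .$$

Velocity is estimated by $D_1=h^{-1}(1-w)F_1(w)$, with any real $F_1$ such that $\deg F_1\le m-1$ and $F_1(1)=1$. The polynomials $F$ and $F_1$ do not depend on $h$.

The torque equals $\tau_k$ on $[t_k,t_{k+1})$. For $k\ge m$,

$$\begin{aligned}\tau_k&=\hat Mu_k+\hat N_k,\qquad \hat N_k=\tau_{k-1}-\hat M(D_Fq)_k,\\ u_k&=(D_Fq^d)_k-K_2(D_1e)_k-K_1e_k+\Delta u_k .\end{aligned} \tag{3}$$

Here $\Delta u$ is any bounded additional input, also held between samples. An example is the switching term of [5] with a bounded gain. Using $\ddot q^d_k$ in place of $(D_Fq^d)_k$ changes $\Delta u$ only by $O(h)$. Put

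$$\eta=\begin{bmatrix}e\\ \dot e\end{bmatrix},\qquad A=\begin{bmatrix}0&I\\-K_1&-K_2\end{bmatrix},\qquad \Gamma=\begin{bmatrix}0\\ I\end{bmatrix}.$$

**Assumption 1.** The matrices $\hat M$ and $M(q)$ are symmetric positive definite, and $A$ is Hurwitz. The functions $M$ and $N$ are $C^2$. On bounded sets of $(q,\dot q)$, $N$ and its derivatives up to order two are bounded uniformly in $t$. The derivatives of $q^d$ of orders $0$ to $4$ are bounded.

Define

$$p_\mu(w)=1-w+\frac\mu2\,w(1+w)F(w)=(1-w)(1+\mu L(w)),\qquad L=\frac{w(1+w)F}{2(1-w)} . \tag{4}$$

The factor $1+w$ is the sampling zero of the double integrator. The **inertia margin** of $F$ is

$$\mu(F)=\sup\{\bar\mu:\ p_\mu\text{ is stable for all }0<\mu<\bar\mu\}.$$

The interval starts at $0$ because, as in the inequality $\hat M<2M$, the true inertia may be arbitrarily large.

For small $\mu>0$, one zero of $p_\mu$ is $1+\mu+o(\mu)$ and the others are large. Also $p_\mu(1)=\mu$ and $p_\mu(-1)=2$. Continuity of the zeros therefore gives

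$$\mu(F)=\inf\{\mu>0:\ \mu L(e^{i\theta})=-1\text{ for some }0<\theta<\pi\}>0. \tag{5}$$

**Theorem 1.** *Consider (2)–(3) under Assumption 1.*

*(a) Suppose $\hat M<\mu(F)M(q)$ for all $q$. For each $R>0$ there are $h_0,C>0$ with the following property. If $h\le h_0$, and $\eta(0)$, $\tau_0,\dots,\tau_{m-1}$ and all $\Delta u_k$ have norm at most $R$, then for all $t\ge0$*

$$\|\tau(t)\|\le C,\qquad \|\eta(t)-\eta^0(t)\|\le Ch,$$

*where $\dot\eta^0=A\eta^0+\Gamma\Delta u$ and $\eta^0(0)=\eta(0)$.*

*(b) If in addition $\Delta u=0$, then $\limsup_{t\to\infty}\|\eta-h\eta^1\|\le Ch^2$, where*

$$\dot\eta^1=A\eta^1-\Gamma\hat M^{-1}\dot\tau^d,\qquad \eta^1(0)=0,\qquad \tau^d=M(q^d)\ddot q^d+N(q^d,\dot q^d,t).$$

*(c) Suppose instead that $p_\mu$ has a zero in $\mathbb D$ for some $\mu>0$. Then the loop with $M=\hat M/\mu$, $N=0$, $q^d=0$, $\Delta u=0$ has exponentially growing solutions for all small $h$.*

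*Proof.* (a) Choose $R_1$ so that $\|\eta^0\|\le R_1-1$ for all admissible data. A constant $R_2\ge R$ is chosen below. Assume inductively that $\|\eta\|\le R_1$ on $[0,t_{\bar k}]$ and that $\|\tau_k\|\le R_2$ for $k<\bar k$. This holds for $\bar k=m$ when $h$ is small. Constants in $O(\cdot)$ may depend on $R_1,R_2$, but not on $h$ or $\bar k$. In particular, $\ddot q=O(1)$.

*Torque.* The quotient $h^{-2}(q_k-2q_{k-1}+q_{k-2})$ is an average of $\ddot q$ that gives weight $1/2$ to each of the last two sampling intervals. Hence, with $g=w(1+w)F/2$,

$$(D_Fq)_k=M_k^{-1}\big((g\tau)_k-N_k\big)+O(h).$$

Put $\tau^*=M(\ddot q^d-K_2\dot e-K_1e)+N$. For $m\le k\le\bar k$, (3) becomes

$$\tau_k-\tau_{k-1}+\hat MM_k^{-1}(g\tau)_k=\hat MM_k^{-1}\tau_k^*+\hat M\Delta u_k+O(h). \tag{6}$$

The matrix $\hat MM(q)^{-1}$ is diagonalizable with eigenvalues in $(0,\mu(F))$. For frozen $q$, the homogeneous recursion thus splits into scalar recursions with stable polynomials $p_\mu$. Its companion matrix $\mathcal C(q)$ has spectral radius less than one.

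Let $P(q)$ solve $\mathcal C^TP\mathcal C-P=-I$. On the compact ball containing $q$, the map $P$ is Lipschitz, and $\mathcal C(q)$ is a uniform contraction in the norm defined by $P(q)$. Moreover, $\|q_{k+1}-q_k\|\le(R_1+\sup\|\dot q^d\|)h$. So for small $h$, the recursion (6) is exponentially stable, with constants independent of $R_2$.

The bound on $\tau^*$ is also independent of $R_2$. Therefore $\|\tau_{\bar k}\|\le C_1+O(h)$, with $C_1$ independent of $R_2$. Taking $R_2=C_1+R+1$ gives $\|\tau_{\bar k}\|\le R_2$ for small $h$.

*Error.* For $m-1\le k\le\bar k$, let

$$z_k=\begin{bmatrix}e_k\\ h^{-1}((1-w)Fe)_k+h\hat M^{-1}\tau_k\end{bmatrix}=\eta_k+O(h).$$

The control law gives the exact identity

$$z_k-z_{k-1}=\begin{bmatrix}e_k-e_{k-1}\\ h\big(\Delta u_k-K_2(D_1e)_k-K_1e_k\big)\end{bmatrix}. \tag{7}$$

Thus $z_k=\exp(Ah)z_{k-1}+h\Gamma\Delta u_k+O(h^2)$. The sequence $\eta^0(t_{k+1})$ satisfies the same relation, and the two sequences differ by $O(h)$ at $k=m-1$.

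Since $\sum_{k\ge0}\|\exp(Akh)\|=O(1/h)$, it follows that $\eta_{\bar k}-\eta^0_{\bar k}=O(h)$. Over the next sampling interval $\eta$ changes by $O(h)$, so it stays in the ball of radius $R_1$. This closes the induction and proves (a).

(b) All estimates here are for large $t$. By (a), $\eta=O(h)$, so $\tau^*=\tau^d+O(h)$. Then $\tau_k-\tau^d_k$ satisfies (6) with right side $O(h)$. Hence $\tau-\tau^d=O(h)$, and so $\ddot e=O(h)$.

Now $\tilde z_k=z_k-h\Gamma\hat M^{-1}\tau^d_k$ equals $\eta_k+O(h^2)$, and (7) gives

$$\tilde z_k=\exp(Ah)\tilde z_{k-1}-h^2\Gamma\hat M^{-1}\dot\tau^d_k+O(h^3).$$

The sequence $h\eta^1_k$ satisfies the same relation, so the difference is eventually $O(h^2)$. The bound extends between samples because $\dot\eta=O(h)$.

(c) The sampled plant obeys $(1-w)^2q=\frac{h^2}{2}w(1+w)M^{-1}\tau$. Eliminating $\tau$ gives the characteristic matrix $(1-w)^2p_\mu(w)I+O(h)$. By Hurwitz's theorem, for small $h$ it has a null vector $v$ at some $w_0$ with $0<|w_0|<1$.

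Take $q_k=w_0^{-k}v$, the corresponding exponential torque from (3), and the velocities determined by $q_{k+1}=q_k+h\dot q_k+\frac{h^2}2M^{-1}\tau_k$. The real or imaginary part is a growing solution. ∎

**Remark 1.** The leading error $h\eta^1$ does not depend on the differentiator, and it is divided by $\mu$ when $\hat M$ is multiplied by $\mu$. A larger margin therefore gives proportionally better first-order accuracy, with the same gains $K_1,K_2$.

### B. Algebraic Differentiators

The acceleration estimate of [5], [7] has the form $\varsigma^{-2}\int_0^1\Omega(\sigma)q(t-\varsigma\sigma)\,d\sigma$, where $\Omega$ is a nonzero polynomial determined by $\Lambda$. A sequence $F^{[m]}\in\mathcal F_m$ is said to *discretize* it if the weights in $(1-w)^2F^{[m]}=\sum_j a_jw^j$ satisfy

$$\sum_{j=0}^m\big|m^2a_j-\Omega(j/m)/m\big|\to0 .$$

This covers least-squares fitting of degree $\Lambda$, with or without a fixed delay.

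**Theorem 2.** *Every such discretization has $\mu(F^{[m]})=O(1/m)$.*

*Proof.* For fixed $\nu>0$, locally uniformly in $\operatorname{Re}s>0$,

$$m\,p_{\nu/m}(e^{-s/m})\to s\big(1+\nu\hat\Omega(s)/s^3\big).$$

Suppose that $\hat\Omega/s^3$ takes no negative value in this half-plane. Being nonconstant, it also omits $0$, so its principal square root has positive real part. By Harnack's inequality, that real part is at least $\mathrm{const}/s$ for real $s\ge1$. But it is $O(s^{-3/2})$, a contradiction.

The limit therefore has a zero in the half-plane for some $\nu>0$. By Hurwitz's theorem, $p_{\nu/m}$ has a zero in $\mathbb D$ for all large $m$. ∎

### C. Gain Margin Optimization: Related Work

For linear plants with a discrete disturbance observer, Park, Lee, Joo and Shim [8] relate stability under fast sampling to a fast polynomial of the same kind as (4). Theorem 1 follows this two-time-scale idea and uses the frozen-parameter argument of Desoer [9].

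Maximizing $\mu(F)$ is a gain margin problem. Without a restriction on controller order, such problems were solved by Tannenbaum [10] through conformal mapping and interpolation. With a fixed window, the problem is a nonconvex extremal problem for polynomials.

The closest result is that of Dmitrishin, Khamitova, Korenovskyi and Stokolos [11] on delayed feedback. For the family $1+\mu wF(w)$ with $F(1)=1$ and $\deg F<m$, they obtain the optimum $\cot^2\frac{\pi}{2(m+1)}$. They show that an optimal Nyquist curve does not cross the real axis for $0<\theta<\pi$, and then apply Fejér's inequality.

The loop (4) also has an integrator and a sampling zero. The optimal curves constructed below do cross the real axis, and the crossing frequency is part of the optimization. The construction borrows from [11] the use of positive trigonometric polynomials and of a quadratic factor at a crossing. The upper bound takes a different route. It combines the classical device of adding a polynomial to its reciprocal with the exponential representation used in the Markov moment problem [12].

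### D. Differentiators of Maximal Margin

Two lemmas are needed. The first gives upper bounds, and the second builds differentiators.

**Lemma 1.** *Let $F\in\mathcal F_m$ and $\mu>0$, and suppose $p_{\mu'}$ has no zero in $\mathbb D$ for $0<\mu'\le\mu$. Let $B=w^mB_0$, where $B_0$ is a real finite Blaschke product or $\pm1$. Then*

$$\Phi=\frac{p_\mu(w)+wB(w)p_\mu(1/w)}{(1-w)(1-B(w))} \tag{8}$$

*is analytic in $\mathbb D$ and omits $(-\infty,0]$ there. It is a rational function of $x=(w+1/w)/2$, with all zeros and poles in $[-1,1]$, and*

$$\Phi=\exp\int_{-1}^1\frac{\xi(t)}{x-t}\,dt,\qquad|\xi|\le1\ \text{a.e.} \tag{9}$$

*Here $\xi(t)$ is the number of poles minus the number of zeros in $(t,1]$, counted with multiplicity. If $B(1)=1$, then $x=1$ is a simple pole with residue $\mu/B'(1)$.*

*Proof.* The right side of (8) is affine in $\mu$ and equals $1$ at $\mu=0$. For $0<\sigma\le1$, the function $1-\sigma+\sigma\Phi$ is therefore (8) with $p_{\sigma\mu}$ in place of $p_\mu$.

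A real polynomial $p$ of degree at most $m$ without zeros in $\mathbb D$ satisfies $|w^mp(1/w)|\le|p(w)|$ there. So neither the numerator nor the denominator of $1-\sigma+\sigma\Phi$ vanishes in $\mathbb D$. Hence $\Phi$ omits every value $1-1/\sigma$, that is, all of $(-\infty,0]$.

Since $B(1/w)=1/B(w)$, the function $\Phi$ is invariant under $w\mapsto1/w$, so it is rational in $x$. The disc corresponds to the complement of $[-1,1]$, and $\Phi=1$ at $x=\infty$. Thus $\Phi=\prod_j(x-y_j)/(x-x_j)$ with $x_j,y_j\in[-1,1]$, which is the formula in (9).

In the upper half-plane, $\sum_j\arg(x-y_j)-\sum_j\arg(x-x_j)$ is a continuous argument of $\Phi$ that vanishes at infinity. Since $\Phi$ omits $(-\infty,0]$, this argument lies in $(-\pi,\pi)$. Its boundary value at $t$ is $-\pi\xi(t)$, so $|\xi|\le1$.

Finally, if $B(1)=1$, then $\Phi\sim2\mu/(B'(1)(1-w)^2)$ as $w\to1$, while $x-1=(1-w)^2/(2w)$. ∎

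**Lemma 2.** *Let $T(\theta)=r_0+2\sum_{k=1}^{m-2}r_k\cos k\theta$ be strictly positive, and set $r_k=0$ for $k>m-2$. Put*

$$b=\frac{r_1}{r_0},\qquad Q(w)=\sum_{k\ge0}\frac{r_k+r_{k+1}}{r_0+r_1}\,w^k,\qquad \bar\mu=\frac{2T(0)}{r_0}\cdot\frac{1-b}{1+b}. \tag{10}$$

*Then*

$$F(w)=\frac{2\big[(1-2bw+w^2)Q(w)-1+w\big]}{\bar\mu\,w(1+w)} \tag{11}$$

*belongs to $\mathcal F_m$, and $\mu(F)=\bar\mu$.*

*Proof.* Positivity of $T$ gives $|b|<1$. Directly from (10),

$$Q(0)=1,\qquad Q(-1)=\frac1{1+b},\qquad Q(1)=\frac{T(0)}{r_0+r_1}.$$

So $(1-2bw+w^2)Q$ has degree at most $m$ and takes the values $1,2,\bar\mu$ at $0,-1,1$. Hence $F\in\mathcal F_m$, and this product is $p_{\bar\mu}$.

For $w=e^{i\theta}$ with $0<\theta<\pi$,

$$1+\bar\mu L=i\,\frac{\cos\theta-b}{\sin\theta}\,(1+w)Q,\qquad \operatorname{Re}\,[(1+w)Q]=\frac{(1+\cos\theta)T(\theta)}{r_0+r_1}>0 .$$

The second identity follows by comparing Fourier coefficients. Thus $L$ is real only where $\cos\theta=b$, and there $\bar\mu L=-1$. Now apply (5). ∎

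**Theorem 3.** *For $m\ge2$, the number $\mu_m=\sup_{F\in\mathcal F_m}\mu(F)$ is*

$$\mu_m=\begin{cases}2m\,\dfrac{1-\sin\frac{\pi}{2m}}{1+\sin\frac{\pi}{2m}},&m\text{ odd},\\[3ex] \displaystyle\min_{0<\varphi<\pi/(2m)}2\,(m+\tan\varphi\,\tan m\varphi)\,\frac{1-\sin\varphi}{1+\sin\varphi},&m\text{ even}.\end{cases} \tag{12}$$

*Moreover, for every $F\in\mathcal F_m$ and $\bar\mu>\mu_m$, some $p_\mu$ with $0<\mu<\bar\mu$ has a zero in $\mathbb D$.*

*Proof.* For odd $m$, let $\varphi=\pi/(2m)$ and $X=m$. For even $m$, let $0<\varphi<\pi/(2m)$ be arbitrary, and let $\lambda=\tan\varphi\tan m\varphi$ and $X=m+\lambda$. In both cases put

$$c=\cos2\varphi,\qquad b_*=2\sin\varphi-1 .$$

Then $-1<-c<b_*<1$ and $(1+b_*)^2=2(1-c)$.

**Upper bound.** Let $F$ and $\mu$ satisfy the hypothesis of Lemma 1. It will be shown that

$$\mu\le2X\,\frac{1-\sin\varphi}{1+\sin\varphi}. \tag{13}$$

For odd $m$, take $B=w^m$. For even $m$, take

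$$B=w^m\frac{w+\alpha}{1+\alpha w},\qquad\alpha=\frac{1-\lambda}{1+\lambda},$$

so that $\arg B(e^{i\theta})=m\theta+2\arctan(\lambda\tan(\theta/2))$.

In both cases $B(1)=1$, $B'(1)=X$ and $B(-1)=-1$. Also, $\arg B$ increases by exactly $\pi$ on $[\pi-2\varphi,\pi]$. Hence $B\ne1$ for $\pi-2\varphi<\theta\le\pi$, and $\Phi$ has no pole with $-1\le x<-c$. Since $\Phi$ has equally many zeros and poles,

$$\xi\ge0\quad\text{on }(-1,-c). \tag{14}$$

Further, $p_\mu(-1)=2$ gives $\Phi=1$ at $x=-1$.

Compare $\Phi$ with

$$\Phi_*=\frac{(x-b_*)^2}{(x-1)(x+c)} .$$

This function also equals $1$ at $x=-1$. Its density $\xi_*$ in (9) equals $0$, $-1$, $1$ on $(-1,-c)$, $(-c,b_*)$, $(b_*,1)$ respectively. By (14) and $|\xi|\le1$,

$$(\xi(t)-\xi_*(t))(t-b_*)\le0\quad\text{a.e.}$$

The difference $\xi-\xi_*$ vanishes near $\pm1$. Evaluating $\Phi/\Phi_*$ at $x=-1$ gives $\int(\xi-\xi_*)(1+t)^{-1}dt=0$. Consequently,

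$$\begin{aligned}\log\frac{\Phi}{\Phi_*}\bigg|_{x=1}&=\int_{-1}^1(\xi-\xi_*)\left[\frac1{1-t}-\frac{1+b_*}{(1-b_*)(1+t)}\right]dt\\&=\int_{-1}^1\frac{2(\xi-\xi_*)(t-b_*)}{(1-b_*)(1-t^2)}\,dt\le0 .\end{aligned}$$

Comparing residues at $x=1$ yields $\mu/X\le(1-b_*)^2/(1+c)$, which is (13).

**Lower bound.** For a real parameter $\gamma$ and $\zeta=-e^{2i\varphi}$, let

$$v_k=1-\operatorname{Re}\big[(1-i\gamma)\zeta^k\big]=1-(-1)^k(\cos2k\varphi+\gamma\sin2k\varphi).$$

For odd $m$, $\gamma$ is free. For even $m$, set $\gamma=\tan m\varphi$. In both cases $v_0=v_m=0$.

Also $\sum_{k=0}^{m-1}v_k=X$. For odd $m$ this follows from $\zeta^m=1$. For even $m$ it follows from

$$(1-i\gamma)\frac{1-\zeta^m}{1-\zeta}=-i\tan(m\varphi)\,(1-i\tan\varphi).$$

Take $T(\theta)=|\sum_{k=1}^{m-1}v_ke^{ik\theta}|^2$. Then $T(0)=X^2$, $r_0=\sum_{k=0}^{m-1} v_k^2$ and $r_1=\sum_{k=0}^{m-1} v_kv_{k+1}$. Multiply the identity $v_{k-1}+2cv_k+v_{k+1}=2(1+c)$ by $v_k$ and sum. With $b=r_1/r_0$, this gives

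$$b+c=(1+c)X/r_0. \tag{15}$$

If $b=b_*$, the value $\bar\mu$ in (10) is therefore

$$2X\,\frac{(b_*+c)(1-b_*)}{(1+c)(1+b_*)}=2X\,\frac{1-\sin\varphi}{1+\sin\varphi}. \tag{16}$$

It remains to arrange that $b=b_*$.

**Case (i):** $m$ odd. Here $r_0=m(3+\gamma^2)/2$. By (15), the choice $\gamma^2=2/\sin\varphi-1$ gives $b=b_*$.

**Case (ii):** $m$ even. As $\varphi\to0$, $v_k\to1-(-1)^k$, so $b\to0$ while $b_*\to-1$. As $\varphi\to\pi/(2m)$, one has $\gamma\to\infty$, $X=O(\gamma)$ and $r_0\ge v_1^2\ge\gamma^2\sin^22\varphi$. So $b+c\to0$ by (15), while $b_*+c$ has a positive limit. By continuity, $b=b_*$ for some $\varphi$.

Apply Lemma 2 to $T+\epsilon$ and let $\epsilon\downarrow0$. The margins tend to (16), which matches (13). For even $m$, (13) holds for every $\varphi$, so the $\varphi$ just found is a minimizer. This proves (12). The last assertion follows because (13) assumed only the absence of zeros in $\mathbb D$. ∎

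**Remark 2.** Theorems 1 and 3 give a sharp threshold. For $\bar\mu<\mu_m$, one differentiator works for every smooth plant with $\hat M<\bar\mu M(q)$, once $h$ is small enough for that plant and its initial data. For $\bar\mu>\mu_m$, every differentiator fails on some such plant for all small $h$. Rounded values are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 9 | 21 |
|---|---|---|---|---|---|---|---|---|
| $\mu_m$ | 2 | 2 | 5.20 | 5.28 | 8.72 | 8.90 | 12.67 | 36.16 |

In general $\mu_m=2m-2\pi+o(1)$. For even $m$, the first expression in (12) is a lower bound, and the choice $m\varphi=\pi/2-m^{-1/2}$ gives the matching upper bound.

**Remark 3.** The classical factor 2 cannot be improved with four samples, but it can with five. The polynomial $T=1-\cos\theta+\frac56\cos2\theta$ is positive, and (11) gives $F=(11-w+5w^2)/15$. Hence the differentiator

$$(D_Fq)_k=\frac{11q_k-23q_{k-1}+18q_{k-2}-11q_{k-3}+5q_{k-4}}{15h^2}$$

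has margin exactly 5.

### E. Higher Degree and Computation Delay

For $\Lambda\ge2$ and $d\ge0$, let $\mu_m(\Lambda,d)$ be the supremum of $\mu(F)$ over those $F\in\mathcal F_m$ that satisfy two further conditions:

- The newest $d$ samples are not used, that is, $w^d$ divides $F$.
- $(D_Fq)_k=\ddot q(t_{k-1})$ for every polynomial $q$ of degree at most $\Lambda$.

The delayed estimate in [5] corresponds to $d=1$. The second condition is equivalent to

$$F(e^{-s})=\frac{s^2}{4\sinh^2(s/2)}+O(s^{\Lambda-1}),\qquad s\to0. \tag{17}$$

It fixes the derivatives of $F$ at $1$ up to order $\Lambda-2$, at values independent of $m$.

**Theorem 4.** *Fix $\Lambda$ and $d$, and let $\kappa_m=(d+1)^2\mu_m(\Lambda,d)/m$. Then*

$$\frac{4}{3(\Lambda-1)^2}\le\liminf_{m\to\infty}\kappa_m\le\limsup_{m\to\infty}\kappa_m\le\frac{4\pi^2}{(\Lambda-1)^2}.$$

*Moreover, $\kappa_m\to2$ for $\Lambda=2$, and $\kappa_m\to8/\pi^2$ for $\Lambda=3$.*

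*Proof.* See the Appendix. ∎

**Remark 4.** At the same window, degree and delay, the best weights exceed the margin of the algebraic differentiator by a factor of order at least $m^2$. The decay in Theorem 2 is thus caused by the choice of weights.

## III. Conclusion

The largest range of inertia overestimates that sampled F-TDC can tolerate has been determined for every window length, within the class of linear differentiators with scalar weights. The customary factor 2 is optimal only for windows of three or four samples. The optimal factor grows linearly with the window, also under a fixed computation delay and a fixed degree of exactness, and the first-order tracking error can be reduced in proportion.

These limits concern noise-free fast sampling. Designs near the limit are lightly damped, and the constants of Theorem 1 depend on the differentiator. The best margin under a prescribed noise gain is not determined here.

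## Appendix: Proof of Theorem 4

Put $\delta=d+1$. The dimension of the plant plays no role here, so the letter $n$ is reused.

### A. Upper bounds

Let $F$ be admissible and $0<\mu<\mu(F)$. Apply Lemma 1 with $B=\pm w^n$ and $n=m+d$. Both $\Phi$ and $G=1+\mu L$ omit $(-\infty,0]$ in $\mathbb D$ and equal $1+O(w^\delta)$. Schwarz's lemma, applied to $(\sqrt\Phi-1)/(\sqrt\Phi+1)$ and likewise for $G$, gives

$$0<\Phi,\,G\le S:=\left(\frac{1+w^\delta}{1-w^\delta}\right)^2,\qquad0<w<1. \tag{18}$$

Note that $\frac{x-1}{x+1}S\to\delta^{-2}$ as $w\uparrow1$.

**Case (i):** $\Lambda\ge2$. Take $B=w^n$. The residue of $\Phi$ at $x=1$ is $\mu/n$, so (18) gives $\mu\le2n/\delta^2$. Hence $\limsup\kappa_m\le2$.

**Case (ii):** $\Lambda=3$. Take $B=-w^n$. By (17), $F'(1)=0$, so $p_\mu'(1)=3\mu/2-1$. L'Hôpital's rule gives $\Phi|_{x=1}=1+(n-2)\mu/2$.

With $c=\cos(\pi/n)$, there is no pole in $(c,1]$, so $\xi\le0$ there. Therefore

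$$\frac{x-c}{x+1}\,\Phi=\exp\int_{-1}^1\frac{\xi(t)-\mathbf 1_{(-1,c)}(t)}{x-t}\,dt$$

is nondecreasing for $x>1$. Thus

$$\frac{1-c}{2}\Big(1+\frac{(n-2)\mu}2\Big)\le\frac{x-c}{x+1}\,S .$$

Letting $m\to\infty$ and then $w\uparrow1$ gives $\limsup\kappa_m\le8/\pi^2$.

**Case (iii):** general $\Lambda\ge3$. Take a sequence of admissible pairs $(F,\mu)$ with $m\to\infty$ and $\mu/m\to\kappa>0$. Write $L=\sum l_kw^k$. Then $l_k=1$ for $k\ge m$.

The Taylor coefficients of $\sqrt G$ have modulus at most $2$ by Carathéodory's inequality, so $\mu|l_k|\le4k$. The functions $t\mapsto l_{\lfloor mt\rfloor}$ are thus uniformly bounded. Along a subsequence they converge weak* to some $\ell$, with $\ell=1$ for $t>1$.

By (17), the polynomial $L-1/(1-w)=\sum_{k<m}(l_k-1)w^k$ has derivatives at $1$, up to order $\Lambda-3$, that are independent of $m$. Hence

$$\int_0^1(\ell(t)-1)t^j\,dt=0,\qquad0\le j\le\Lambda-3. \tag{19}$$

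Next, $m^{-2}G(e^{-s/m})\to\kappa\hat\ell(s)$ locally uniformly in $\operatorname{Re}s>0$. By Montel's theorem and (18), $\kappa\hat\ell=\psi^2$, where $\psi$ is analytic, $\operatorname{Re}\psi\ge0$, and $0\le s\psi(s)\le2/\delta$ for $s>0$.

Such a function equals $\int(s-iy)^{-1}d\nu(y)$ for a positive measure $\nu$ of mass at most $2/\delta$ (Nevanlinna's representation [13, Ch. 3]). So $\psi$ is the Laplace transform of a function bounded by $2/\delta$. Convolving that function with itself gives

$$\kappa|\ell(t)|\le4t/\delta^2\quad\text{a.e.} \tag{20}$$

Let $\mathcal L$ be the Legendre polynomial on $[0,1]$ of degree $j=\lfloor(\Lambda-1)/2\rfloor$, and let $t_*$ be its least zero. The polynomial $\Pi=(\mathcal L/(t-t_*))^2$ has degree at most $\Lambda-3$. Orthogonality gives $\int_0^1t\Pi=t_*\int_0^1\Pi$. By (19) and (20),

$$\kappa\int_0^1\Pi=\kappa\int_0^1\ell\,\Pi\le\frac{4t_*}{\delta^2}\int_0^1\Pi .$$

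Bruns' inequality [14, §6.21] gives $t_*\le\sin^2\frac{\pi}{2j+1}\le\pi^2/(\Lambda-1)^2$. This proves the general upper bound.

### B. Lower bounds

Call a real function $f$ a *kernel* if it is continuous and piecewise polynomial on $[0,\infty)$, vanishes for $t\ge1$, and satisfies, for some $c_0>0$,

$$\int f=1,\qquad\int t^jf=0\quad(1\le j\le\Lambda-2),\qquad\operatorname{Re}\hat f(iy)\ge\frac{c_0}{1+y^2}. \tag{21}$$

Fourier inversion gives $f(0)>0$. Steps 1 to 3 show that every kernel yields

$$\liminf\kappa_m\ge4/f(0). \tag{22}$$

*Step 1: a fixed factor.* For $0<\lambda<1$, let

$$\omega=\frac{w^\delta(1+w)}{1+w+\lambda(1-w)},\qquad W=\frac{4\omega}{(1-\omega)^2}.$$

On the closed disc, $|\omega|<1$ except at $w=1$, where $\omega=1$ and $\omega'=\delta+\lambda/2$. Hence

$$W=\frac{w^\delta(1+w)}{2(1-w)^2}\,J(w), \tag{23}$$

where $J$ is analytic near the closed disc and $J(1)=4/(\delta+\lambda/2)^2$. On the circle,

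$$-\log\omega=-i(\delta+\lambda/2)\theta+\lambda^2\theta^2/8+O(\theta^3).$$

Since $4z/(1-z)^2$ omits $(-\infty,-1]$ in $\mathbb D$, it follows that, for some $\beta>0$,

$$W(e^{i\theta})\notin(-\infty,-1]\quad(0<\theta\le\pi),\qquad\arg W(e^{i\theta})=\pi-\beta\theta+O(\theta^2). \tag{24}$$

Replace $J$ in (23) by a Taylor polynomial of high degree. Then (24) persists, with a new $\beta>0$. Near $\theta=0$ this follows from $C^1$ convergence, and elsewhere from uniform convergence. So there is a real polynomial $J$ satisfying (23)–(24), with $J(1)$ as close to $4/\delta^2$ as desired.

*Step 2: the differentiator.* Put $n=m-2-d-\deg J$. Fix real functions $\chi_0,\dots,\chi_{\Lambda-2}\in C_c^\infty(0,1)$ dual to the monomials $1,\dots,t^{\Lambda-2}$. Define

$$f_n=f+\sum_j\epsilon_j\chi_j,\qquad H(w)=\frac1n\sum_{k=0}^nf_n(k/n)w^k,\qquad F=\frac{w^dJH}{J(1)} .$$

Condition (17) amounts to

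$$\frac1n\sum_kf_n(k/n)(k/n)^j=\rho_jn^{-j},\qquad0\le j\le\Lambda-2,$$

with fixed numbers $\rho_j$ and $\rho_0=1$. This is a linear system for the $\epsilon_j$. Its matrix tends to $I$, and its right side tends to $0$ by (21). So $F$ is admissible for large $n$, with $\epsilon_j\to0$.

By (21), $f_n(|t|)$ has a nonnegative Fourier transform for large $n$, so its samples form a positive definite sequence. Thus $Z=nH/f(0)$ satisfies $\operatorname{Re}Z\ge1/2$ on the circle. Two summations by parts also give

$$|(1-w)Z-1|\le\frac{C}{n\theta},\qquad w=e^{i\theta},\quad0<\theta\le\pi. \tag{25}$$

*Step 3: its margin.* With $\mu=nJ(1)/f(0)$, one has $\mu L=W\,(1-w)Z$. For small $\theta$, an argument of $\mu L$ is

$$a(\theta)=\frac\pi2+\Big(\frac12-\beta\Big)\theta+O(\theta^2)+\arg Z>-\pi .$$

Fix $Y>C/\beta$ and then a small $\theta_0>0$. For large $n$ there are three ranges.

- For $0<\theta\le Y/n$, $H(e^{i\theta})-\hat f(-in\theta)\to0$ uniformly. By (21), $\arg Z$ stays below $\pi/2$ by a fixed amount, so $a<\pi$.
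- For $Y/n\le\theta\le\theta_0$, (25) gives $\pi/2-\arg Z\ge\operatorname{Re}Z/|Z|\ge\sin(\theta/2)/(1+\beta)$. So $a\le\pi-\beta\theta/2+O(\theta^2)<\pi$.
- For $\theta_0\le\theta\le\pi$, $\mu L\to W$ uniformly, and (24) applies.

Thus $\mu L$ avoids $(-\infty,-1]$ on the circle, and $\mu(F)\ge\mu$ by (5). Letting $J(1)\to4/\delta^2$ proves (22).

*Step 4: kernels.* Let $\phi(t)=3(1-t)^2$ on $[0,1]$ and $\phi=0$ for $t>1$. Then $1-|1-\hat\phi(iy)|^2$ is the Fourier transform of the even extension of

$$\phi(t)-\int_0^\infty\phi(u)\phi(u+t)\,du .$$

This function has second derivative $6t^3$ on $(0,1)$, and it vanishes with its first derivative at $t=1$. Hence, for some $c_1>0$,

$$1-|1-\hat\phi(iy)|^2=\frac{12}{y^2}\int_0^1t^3(1-\cos yt)\,dt\ge\frac{c_1}{1+y^2}.$$

With $r=\Lambda-1$, define $f$ by $\hat f(s)=1-(1-\hat\phi(s/r))^r$. It is a linear combination of the first $r$ convolution powers of $r\phi(rt)$. So it is continuous, piecewise polynomial and supported in $[0,1]$, with $f(0)=3r^2$.

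Also $\hat f=1+O(s^r)$ and $\operatorname{Re}\hat f(iy)\ge1-|1-\hat\phi(iy/r)|$. Thus $f$ is a kernel, and (22) gives the general lower bound.

For $\Lambda=2$ and $\Lambda=3$ respectively, consider on $[0,1]$ the functions

$$2(1-t),\qquad\frac{\pi^2}{2}(1-t)\cos\pi t .$$

They have the moments required in (21). Their cosine transforms are nonnegative, since the triangle function and the cosine are positive definite. A convex combination with an arbitrarily small share of the kernel above is therefore a kernel. By (22), $\liminf\kappa_m$ is at least $2$ and $8/\pi^2$ respectively. ∎
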